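\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Symmetric Cone Programming via Operator Splitting\\
with a Logarithmic Number of Full Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting conic solver SCS factors a single matrix, but can be slow to reach
high accuracy. An interior-point method reaches accuracy $\epsilon$ in
$O(\sqrt\nu\log(1/\epsilon))$ iterations on a cone of rank $\nu$, but its matrix
changes at every iteration. We give a rescaled splitting method that attains the
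interior-point iteration bound and rarely refactors.

Consider a linear, second-order cone, or semidefinite program that has a
primal-dual solution or a certificate of infeasibility. Our method needs
$O(\sqrt\nu L)$ iterations, $L$ full factorizations, and $O(\sqrt\nu L)$
elementary rescalings, each of which stretches one eigendirection. Here $L$ is
logarithmic in $1/\epsilon$ and in the size of the data and of a solution or
certificate. An iteration is an SCS step with a smoothed cone projection and a
small correction. For linear programs the whole cost is that of $L$
factorizations and $O(\sqrt\nu L)$ solves with the cached factors. Classical
partial updating uses $O(\nu L)$ rank-one updates instead.

A simpler version also handles exponential and power cones. It uses $L$
factorizations, $O(\nu L)$ iterations, and no other change of scaling. All bounds
assume exact arithmetic and exact cone operations.
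\end{abstract}

\section{Introduction}

In this paper we ask how often a cone solver must factor a matrix in order to have
a polynomial iteration bound. O'Donoghue, Chu, Parikh, and Boyd \cite{scs} apply
the alternating direction method of multipliers (ADMM) to the homogeneous
self-dual embedding \cite{ytm,xhy}. Their solver, SCS, factors one matrix and
reuses it. They observe that high accuracy can be slow to reach and that the
speed depends strongly on the scaling of the data, and they leave the best choice
of scaling open. Interior-point methods \cite{nn,nt} have the opposite profile:
their iteration bound is nearly independent of the data, but the standard methods
factor a new matrix at every step.

We show that the splitting iteration can find its own scalings, and that very few
are needed. Suppose the program has a primal-dual solution or a certificate of
infeasibility. Let $\nu$ be the barrier parameter of the cone in the embedding,
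and let
\begin{equation}\label{e-L}
\Lambda=3B^2R^2/\epsilon,\qquad L=\lceil\log_4\Lambda\rceil .
\end{equation}
Here $\epsilon$ is the tolerance, $B$ is the size of the data, and $R$ is the size
of a solution or certificate (see Sect.~\ref{s-term}). We meet the stopping
criteria of \cite{scs} at the following costs.

\begin{center}
\begin{tabular}{lllll}
\hline
& cones & iterations & full & elementary\\
& & & factorizations & rescalings\\
\hline
Theorem \ref{t-main} & symmetric & $O(\sqrt\nu L)$ & $L$ & $O(\sqrt\nu L)$\\
Theorem \ref{t-basic} & symmetric, exponential, power & $O(\nu L)$ & $L$ & none\\
\hline
\end{tabular}
\end{center}

The first line is our main result. Each further decimal digit of accuracy costs
at most two full factorizations, whatever the dimension. An elementary rescaling
changes one diagonal entry in a linear program, and makes a rank-one change to
the scaling matrix in a semidefinite program. Both methods smooth the cone
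projection. For symmetric cones we also obtain $O(\sqrt\nu L)$ iterations with
the exact projection, at the price of rescaling at every step
(Theorem~\ref{t-exact}).

There are three lines of work to compare with. The first concerns splitting
methods. Metric selection \cite{gb} and adaptive penalties \cite{hyw} are well
studied. Linear convergence is known under error bounds or strict
complementarity, with rates that depend on the instance \cite{ahll,kjy,dly}. The
smoothed projection that we use is the proximal step of the ADMM-based
interior-point method \cite{abip,abipplus}, which keeps one metric and has an
$O(\epsilon^{-1}\log(1/\epsilon))$ bound. Xiong and Freund \cite{xf,xf2} bound
the work of a primal-dual method by the geometry of level sets. They show in
\cite{xf} that scaling by the barrier Hessian at a given central point controls
this geometry in terms of $\nu$. That is the closest precedent for
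Theorem~\ref{t-basic}, where the splitting iterates themselves supply each new
scaling.

The second line alternates a first-order procedure with rescaling
\cite{dv,chubanov}, and has been extended to symmetric cones \cite{ps,lkmt}. We
borrow this organization, and the perceptron argument that a squared norm grows
slowly. In those methods the bound on the number of rescalings grows at least
linearly with the dimension or rank, and each rescaling is preceded by
polynomially many first-order steps.

The third line reduces the linear algebra in interior-point methods. Karmarkar's
partial updating \cite{karmarkar} leads to $O(\nu L)$ rank-one updates for linear
programs \cite{gonzaga,vaidya}. Later methods obtain fast running times by
sampling or batching the updates \cite{ls,cls,jklps,hjstz}. We also update a
scaling lazily. The difference is that the splitting step steers the iterates so
that only $O(\sqrt\nu)$ eigendirections need an update between two full
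factorizations. Charging a few exceptional directions to an energy is reminiscent
of \cite{ckmst,kos}. To the best of our knowledge, no earlier method has all
three bounds in the first line of the table. For some sizes of semidefinite
program, the resulting operation count is below those of \cite{jklps,hjstz}.

We count exact arithmetic operations, and treat spectral decompositions and
proximal steps as exact. Linear systems are solved directly. We construct a short
sequence of scalings and make no claim about the best single one.

\paragraph{Outline.}
Sect.~\ref{s-conic} reduces the cone program to repeated solution of one
subproblem. Sect.~\ref{s-basic} solves that subproblem with a fixed scaling.
Sect.~\ref{s-scaling} adds elementary rescalings and proves the main theorem.
Sect.~\ref{s-cost} counts the cost of the linear algebra.

\section{Conic Optimization}\label{s-conic}

We consider the problem
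\[
\mbox{minimize } c^Tx\quad\mbox{s.t. } Ax+s=b,\quad s\in\K,
\]
with $A\in\R^{m\times n}$. Its dual is to maximize $-b^Ty$ subject to $A^Ty+c=0$
and $y\in\K^*$. The cone $\K$ is a product of a zero cone and of proper cones
(closed, convex, pointed, with nonempty interior). Norms are Euclidean.

\subsection{Homogeneous Self-Dual Embedding}

The embedding asks for $u=(x,y,\tau)\in\R^n\times\K^*\times\R_+$ and
$v=(0,s,\kappa)\in\{0\}^n\times\K\times\R_+$ with
\[
v=Qu,\qquad
Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}=-Q^T .
\]
A solution with $\tau=1$ is a primal-dual solution. A solution with $\kappa=1$
gives a certificate of primal or dual infeasibility.

The coordinates $x$, and the multipliers of the equality constraints, are free.
The other coordinates of $u$ lie in a proper cone $\C\subset\R^d$, whose last
factor is the half-line containing $\tau$. We eliminate the free coordinates by
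defining the subspace
\[
\LL=\{(u,v)\in\R^d\times\R^d : Q(f,u)=(0,v)\mbox{ for some }f\}.
\]
Every element of $\LL$ that we compute comes with a vector $f$, which is carried
along in linear combinations.

\paragraph{Notation.}
For pairs $p=(u,v)$ and $p'=(u',v')$, put $[p,p']=u^Tv'+v^Tu'$. We write
$p\succeq p'$ if $p-p'\in\C\times\C^*$. Since $Q$ is skew-symmetric,
\begin{equation}\label{e-iso}
[p,p']=0\quad\mbox{for all }p,p'\in\LL .
\end{equation}
For $h\in\R^d$ we write $\iota(h)=(h,-h)$.

\subsection{Barriers and Scalings}

Each factor $\C_i$ of $\C$ is given a logarithmically homogeneous self-concordant
barrier with parameter $\nu_i$. Let $F$ be the sum of these barriers and
$\nu=\sum_i\nu_i$. On a symmetric factor (a half-line, second-order cone, or
semidefinite cone) we use the standard barrier, whose parameter is the rank.
Exponential and power cones and their duals have barriers with $\nu_i=3$
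\cite{chares}. Let $\vartheta$ be the largest $\nu_i$ among the nonsymmetric
factors, with $\vartheta=1$ if there are none.

For $w\in\inte\C$, define
\[
w^\sharp=-\nabla F(w)\in\inte\C^*,\qquad \pi(w)=(w,w^\sharp).
\]
We use the following standard facts \cite{nn,nt}. First,
\[
w^Tw^\sharp=\nu,\qquad (tw)^\sharp=w^\sharp/t\ \ (t>0),\qquad
\nabla^2F(w)\,w=w^\sharp .
\]
Second, the primal and dual Dikin ellipsoids lie in the cones:
\begin{equation}\label{e-dikin}
h^T\nabla^2F(w)h\le1\ \Rightarrow\ w+h\in\C,\qquad
h^T\nabla^2F(w)^{-1}h\le1\ \Rightarrow\ w^\sharp+h\in\C^* .
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{l-avg}
Let $\bar\xi=\sum_k\lambda_k\xi^k$ be a convex combination of points of
$\inte\C$. Then
$\sum_k\lambda_k\pi(\xi^k)\succeq\vartheta^{-1/2}\,\pi(\vartheta^{1/2}\bar\xi)$.
\end{lemma}

A \emph{scaling} is an invertible block diagonal matrix $G$. In the coordinates of
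$G$, the pair $(u,v)$ stands for the original pair $(Gu,G^{-T}v)$, and the barrier
is $u\mapsto F(Gu)$. This change of coordinates respects $[\cdot,\cdot]$,
$\succeq$, and $\pi$. We write $\LL_G$ for $\LL$ in these coordinates. If
$G^T\nabla^2F(w)G=I$, then $\pi(w)$ becomes $(e,e)$, where $e=G^{-1}w$.

\subsection{Termination Criteria}\label{s-term}

Let $0<\epsilon\le1$. A point $(x,y,\tau,s)$ with $s\in\K$, $y\in\K^*$, and
$\tau>0$ is \emph{accepted} if it passes one of the following tests.
\begin{enumerate}
\item Optimality: each of $\|Ax+s-b\tau\|$, $\|A^Ty+c\tau\|$, and $|c^Tx+b^Ty|$ is
at most $\epsilon\tau$.
\item Primal infeasibility: $b^Ty<0$ and $\|b\|\,\|A^Ty\|\le-\epsilon\, b^Ty$.
\item Dual infeasibility: $c^Tx<0$ and $\|c\|\,\|Ax+s\|\le-\epsilon\, c^Tx$.
\end{enumerate}
These imply the corresponding tests in \cite[Sect.~3.5]{scs}.

Fix $w^0\in\inte\C$ with last coordinate $1$. Let $r$ be the residual $v-Qu$ of the
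embedding at the pair $\pi(w^0)$, with free part zero. Every point of
$\pi(w^0)+\LL$ has this same residual:
\begin{equation}\label{e-res}
(-A^Ty-c\tau,\ \ Ax+s-b\tau,\ \ \kappa+c^Tx+b^Ty)=r .
\end{equation}
Put $B=1+\|r\|+\|b\|+\|c\|$. We make the following assumption.

\medskip\noindent
(A) \emph{The embedding has a solution $(u^\star,v^\star)$ with $\tau^\star=1$ or
$\kappa^\star=1$.}
\medskip

\noindent
Put $R=r^Tu^\star$. We do not assume strict feasibility, strict complementarity,
or uniqueness.

\begin{lemma}\label{l-stop}
Assume {\rm(A)}. If $p\in\pi(w^0)+\LL$ satisfies $p\succeq0$ and
$\tau\kappa\ge\Lambda$, then $p$ is accepted.
\end{lemma}

\begin{proof}
Let $(u,v)$ be $p$ with its free part restored. Skew-symmetry gives
\[
R=(v-Qu)^Tu^\star=v^Tu^\star+u^Tv^\star\ge\kappa\tau^\star+\tau\kappa^\star .
\]
The same computation at $\pi(w^0)$ shows that $R\ge1$.

If $\tau^\star=1$, then $\kappa\le R$, so $\tau\ge3B^2R/\epsilon$. By
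\eqref{e-res}, the three quantities in the first test are at most
$B+R\le\epsilon\tau$.

If $\kappa^\star=1$, then $\tau\le R$, so $\kappa\ge3B^2R/\epsilon$. By
\eqref{e-res}, both $\|A^Ty\|$ and $\|Ax+s\|$ are at most $BR$. One of $-b^Ty$ and
$-c^Tx$ is at least $(\kappa-B)/2\ge B^2R/\epsilon$. Hence the second or third test
is passed.
\end{proof}

This type of argument is standard for homogeneous models \cite{xhy,lsz}. For
symmetric cones, with $w^0$ the identity element, $R$ is the sum of the traces of
the cone parts of $u^\star$ and $v^\star$.

Without (A), the lemma holds with $R=B/\epsilon$ if the gap test is made
one-sided, $c^Tx+b^Ty\le\epsilon\tau$. Indeed, \eqref{e-res} gives that version of
the first test when $\tau\ge R$, and otherwise the last paragraph of the proof
applies.

\paragraph{Stages.}
It remains to make $\tau\kappa$ large. A \emph{stage with gain $\gamma>1$} takes
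$w\in\inte\C$ and returns $p\in\LL$ and $w^+\in\inte\C$ such that
\begin{equation}\label{e-stage}
\pi(w)+p\succeq\gamma\,\pi(w^+).
\end{equation}
Start from $p^0=\pi(w^0)$. For $j=0,1,\ldots$, run a stage from $w^j$ and set
\[
w^{j+1}=w^+,\qquad p^{j+1}=p^j+\gamma^jp .
\]
By induction, $p^j\in\pi(w^0)+\LL$ and $p^j\succeq\gamma^j\pi(w^j)$. The last
coordinates of $w^j$ and $(w^j)^\sharp$ are reciprocal, so $p^j$ has
$\tau\kappa\ge\gamma^{2j}$. Under (A), $L$ stages with gain $2$ therefore give an
accepted point.

Condition \eqref{e-stage} is only a lower bound. A stage need not end near a
central path.

\section{Operator Splitting Method}\label{s-basic}

\subsection{The Linear Step}

Given $t\in\R^d$, the linear step of SCS finds $(\tilde u,\tilde v)\in\LL_G$ with
$\tilde u+\tilde v=t$. This is the system
\begin{equation}\label{e-lin}
\left(Q+\begin{bmatrix}0&0\\0&H\end{bmatrix}\right)
\begin{bmatrix}f\\G\tilde u\end{bmatrix}
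=\begin{bmatrix}0\\G^{-T}t\end{bmatrix},\qquad H=(GG^T)^{-1}.
\end{equation}
It is the scaled system of \cite{scs}, with weight zero on the free coordinates.
The matrix and its transpose both have nullspace $\{(f,0):Q(f,0)=0\}$. So the
system is always solvable, and $\tilde u$ is unique. A \emph{full factorization}
means forming and factoring this matrix for a new $H$.

For a pair $q=(u,v)$, take $t=u+v$ and put $h(q)=\tilde u-u$. Thus $h$ is the
linear map determined by
\[
q+\iota(h(q))\in\LL_G .
\]

\begin{lemma}\label{l-step}
Let $q=(u,v)$ and $z=u-v$, and let $\ell$ be any other pair. Then
\begin{align}
z^Th(q)&=u^Tv-\|h(q)\|^2,\label{e-h1}\\
\|h(q)\|&\le\|q\|,\label{e-h2}\\
z^Th(\ell)&\le[q,\ell]+\sqrt2\,\|h(q)\|\,\|\ell\|.\label{e-h3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{e-iso}, $(u+h(q))^T(v-h(q))=0$, which is \eqref{e-h1}. It follows that
\[
0\le\|z+h(q)\|^2=\|z\|^2+2u^Tv-\|h(q)\|^2=\|q\|^2-\|h(q)\|^2 .
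\]
For \eqref{e-h3}, write $\ell+\iota(h(\ell))=(u',v')$. By \eqref{e-iso},
\[
0=[q+\iota(h(q)),(u',v')]=[q,\ell]-z^Th(\ell)+h(q)^T(v'-u').
\]
Since $u'\perp v'$, we have $\|v'-u'\|=\|u'+v'\|\le\sqrt2\|\ell\|$.
\end{proof}

\subsection{Basic Method}

For $\sigma>0$, define the smoothed projection
\[
\Pi_\sigma(z)=\mathop{\rm argmin}_u\ \left(\sigma^2F(Gu)+\tfrac12\|u-z\|^2\right).
\]
It separates over the factors of $\C$. If $u=\Pi_\sigma(z)$ and $v=u-z$, the
optimality condition reads
\begin{equation}\label{e-prox}
(u,v)=\sigma\,\pi(u/\sigma),\qquad\mbox{so}\qquad u^Tv=\sigma^2\nu .
\end{equation}

A stage from $w$ chooses $G$ with $G^T\nabla^2F(w)G=I$ and factors \eqref{e-lin}.
It starts at $u^0=v^0=\Pi_\sigma(0)=\sigma e$ and repeats
\begin{equation}\label{e-basic}
\begin{array}{rcl}
\tilde u^{k+1}&=&u^k+h(u^k,v^k)\\[.5ex]
u^{k+1}&=&\Pi_\sigma(\tilde u^{k+1}-v^k)\\[.5ex]
v^{k+1}&=&v^k-\tilde u^{k+1}+u^{k+1}.
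\end{array}
\end{equation}
This is the SCS iteration with $\Pi_\sigma$ in place of the cone projection. Write
$q^k=(u^k,v^k)$. After $T$ iterations the stage returns
\[
p=\sum_{k<T}\bigl(q^k+\iota(h(q^k))\bigr),\qquad
w^+=\frac{\sqrt\vartheta}{\sigma T}\sum_{k<T}u^k,
\]
converted to the original coordinates.

\subsection{Convergence}

\begin{theorem}\label{t-basic}
Let $T>2\vartheta\nu$ be an integer and $\sigma=(2\nu T)^{-1/2}$. The basic stage
has gain $\sqrt{T/(2\vartheta\nu)}$. Under {\rm(A)}, an accepted point is therefore
found with $L$ full factorizations and $\lceil8\vartheta\nu\rceil L$ iterations.
More generally, for any $j\ge1$, it is found with $j$ full factorizations and
$j\lceil2\vartheta\nu\Lambda^{1/j}\rceil$ iterations.
\end{theorem}

\begin{proof}
Put $z^k=u^k-v^k$, so that $z^0=0$ and $z^{k+1}=z^k+h(q^k)$. By \eqref{e-h1} and
\eqref{e-prox},
\begin{equation}\label{e-grow}
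\|z^{k+1}\|^2=\|z^k\|^2+2\sigma^2\nu-\|h(q^k)\|^2 .
\end{equation}
Hence $\|z^T\|^2\le2T\sigma^2\nu=1$, and \eqref{e-dikin} gives
$(e,e)+\iota(z^T)\succeq0$. The terms $h(q^k)$ sum to $z^T$, so
\[
(e,e)+p=(e,e)+\iota(z^T)+\sum_{k<T}q^k
\succeq\sigma\sum_{k<T}\pi(u^k/\sigma).
\]
By Lemma~\ref{l-avg}, the right-hand side dominates
$\sigma T\vartheta^{-1/2}\pi(w^+)$. This proves the gain. The counts follow from
Sect.~\ref{s-term}.
\end{proof}

For symmetric, exponential, and power cones we have $\vartheta\le3$. Each
factorization is then followed by at most $24\nu$ iterations when the gain is $2$.

\section{Scaling During the Iteration}\label{s-scaling}

In this section $\C$ is symmetric. The proof above needed only that the
eigenvalues of $z^T$ lie in $[-1,1]$. Suppose we take $T$ and $1/\sigma$ of order
$\sqrt\nu$. Then \eqref{e-grow} gives $\|z^T\|^2=O(\sqrt\nu)$, so only
$O(\sqrt\nu)$ eigenvalues can be too large. We will remove each large eigenvalue
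when it appears, by absorbing it into the scaling.

\subsection{Symmetric Cones}

We regard $\C$ as the cone of squares of a Euclidean Jordan algebra of rank $\nu$
with identity $e$ \cite{fk}. We normalize so that primitive idempotents have norm
one. (For a second-order cone this means $e=(\sqrt2,0)$.) Each $z$ has a spectral
decomposition $z=\sum_{i=1}^\nu\lambda_ie_i$, where the \emph{frame}
$e_1,\ldots,e_\nu\in\C$ is orthonormal and sums to $e$. Scalar functions act on
$z$ through its eigenvalues. We have $\C^*=\C$, $w^\sharp=w^{-1}$, and
\[
\Pi_\sigma(z)=\tfrac12\bigl(z+\sqrt{z^2+4\sigma^2e}\,\bigr).
\]

For $a=\sum_ia_ie_i\in\inte\C$, let $\Gamma_a$ be the quadratic representation of
$a^{1/2}$. For matrices, $\Gamma_aZ=a^{1/2}Za^{1/2}$. It is a self-adjoint
automorphism of $\C$, its eigenvalues are among the numbers $\sqrt{a_ia_j}$, and
$\Gamma_ae_i=a_ie_i$. It changes $F$ by a constant. Our scalings are products of
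such maps, so the cone and the formula for $\Pi_\sigma$ are the same in all
coordinates.

Replacing $G$ by $G\Gamma_a$ changes the coordinates of a pair by
\[
S_a(u,v)=(\Gamma_a^{-1}u,\Gamma_av).
\]
This is an \emph{elementary rescaling} if exactly one $a_i$ differs from $1$. If
$j$ of them differ from $1$, it is a product of $j$ elementary rescalings.

\subsection{Final Algorithm}

A pair $\pi(a)$ can be absorbed into the scaling without loss, since
$S_a\pi(a)=(e,e)$. The pair $(e+z,e-z)$ falls short of this form by a second-order
term. For $|t|<1$ define
\[
\phi(t)=\frac{\max\{t,0\}^2}{1-t},\qquad
\chi(t)=1+t+\phi(t)=\begin{cases}1/(1-t),&t\ge0,\\1+t,&t\le0,\end{cases}
\]
and put $\Phi(z)=(\phi(z),\phi(-z))\succeq0$. Since $\chi(-t)=1/\chi(t)$,
\begin{equation}\label{e-chi}
\pi(\chi(z))=(e,e)+\iota(z)+\Phi(z).
\end{equation}
The algorithm supplies each change in $\Phi(z)$ one iteration late, through a
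correction $\ell$.

Fix $\delta=1/50$, an integer $T\ge500\sqrt\nu$, and $\sigma=2/T$. A stage from $w$
starts with $G^0=\Gamma_w$, $z^0=0$, and $\ell^0=0$. Iteration $k$ works in the
coordinates of $G^k$ and computes
\begin{equation}\label{e-final}
\begin{array}{rcl}
q^k&=&(u^k,v^k)=\bigl(\Pi_\sigma(z^k),\,\Pi_\sigma(z^k)-z^k\bigr)\\[.5ex]
\alpha_k&=&\min\{1,\ \delta/\|h(q^k)\|\}\\[.5ex]
\hat z^{k+1}&=&z^k+\alpha_kh(q^k)+h(\ell^k)\\[.5ex]
z^{k+1}&=&\hat z^{k+1}\mbox{ with its eigenvalues outside $[-\delta,\delta]$ set to zero}\\[.5ex]
G^{k+1}&=&G^k\Gamma_a,\quad\mbox{where }a=\chi(\hat z^{k+1}-z^{k+1})\\[.5ex]
\ell^{k+1}&=&S_a\bigl(\Phi(\hat z^{k+1})-\Phi(z^k)\bigr).
\end{array}
\end{equation}
(Take $\alpha_k=1$ if $h(q^k)=0$.) Apart from $h(\ell^k)$, the first three lines are
iteration \eqref{e-basic} with relaxation parameter $\alpha_k$. An iteration uses
two linear solves and one spectral decomposition. It makes one elementary
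rescaling for each eigenvalue that it sets to zero.

The stage stops at the first $K$ with $\sum_{k<K}\alpha_k\ge T$. Let
\[
\tilde p^k=\alpha_kq^k+\ell^k+\iota(\hat z^{k+1}-z^k)\in\LL_{G^k},\qquad
\xi^k=G^ku^k/\sigma .
\]
The stage returns the sum $p$ of the $\tilde p^k$, each converted to the original
coordinates, and $w^+=\sum_{k<K}\alpha_k\xi^k/\sum_{k<K}\alpha_k$.

\subsection{Convergence}

\begin{theorem}\label{t-main}
Let $\C$ be symmetric of rank $\nu$, and let $T\ge500\sqrt\nu$ be an integer. Stage
\eqref{e-final} has gain $2$. It takes at most $2T$ iterations and at most
$60000\,\nu/T$ elementary rescalings. Under {\rm(A)}, with
$T=\lceil500\sqrt\nu\rceil$, an accepted point is found with
\[
L\mbox{ full factorizations},\qquad O(\sqrt\nu L)\mbox{ iterations},\qquad
O(\sqrt\nu L)\mbox{ elementary rescalings}.
\]
\end{theorem}

\begin{proof}
Write $\Delta_k=\|h(q^k)\|$ and $\beta_k=\alpha_k\Delta_k=\min\{\Delta_k,\delta\}$.
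Let $D_k=\|\hat z^k-z^k\|^2$ be the sum of squares of the eigenvalues removed from
$\hat z^k$, with $D_0=0$.

\medskip\noindent\emph{The correction stays small.}
We show by induction that the iteration is well defined and that
\begin{equation}\label{e-ell}
\|\ell^k\|\le\delta/8,\qquad \|\ell^{k+1}\|\le(\beta_k+\|\ell^k\|)/9 .
\end{equation}
Suppose the first inequality holds at $k$. By \eqref{e-h2},
\[
\|\hat z^{k+1}-z^k\|\le\beta_k+\|\ell^k\|\le9\delta/8 .
\]
The eigenvalues of $z^k$ lie in $[-\delta,\delta]$. So those of $\hat z^{k+1}$ have
absolute value at most $17\delta/8<1/23$. On $[-1/23,1/23]$, the map
$t\mapsto(\phi(t),\phi(-t))$ has Lipschitz constant
$\phi'(1/23)=(23/22)^2-1$. By Lemma~\ref{l-lip} in the appendix, $\Phi$ has the same
constant. The eigenvalues of $a$ lie in $[22/23,23/22]$, so $\|S_a\|\le23/22$. The
product of the two constants is less than $1/9$. This gives the second inequality,
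which implies the first at $k+1$.

Since $\ell^0=0$, the second inequality and the triangle inequality for sequences
give, for every $K$,
\begin{equation}\label{e-ellsum}
\sum_{k<K}\|\ell^k\|^2\le\frac1{64}\sum_{k<K}\beta_k^2 .
\end{equation}

\medskip\noindent\emph{The correction is nearly complementary to $q^k$.}
We claim that
\begin{equation}\label{e-compl}
2[q^k,\ell^k]\le\sigma^2\nu+D_k/2 .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, let $a=\chi(\hat z^k-z^k)$. Since
$q^k\succeq0$ and $S_a\Phi(z^{k-1})\succeq0$,
\[
[q^k,\ell^k]\le[q^k,S_a\Phi(\hat z^k)] .
\]
Everything on the right is diagonal in a frame of $\hat z^k$, so the right-hand
side is a sum over the eigenvalues $\lambda$ of $\hat z^k$. A zero eigenvalue
contributes nothing. Exchanging the two components reverses the sign of
$\lambda$, so consider $\lambda>0$.

If $\lambda\le\delta$, the corresponding eigenvalues of $u^k$ and $v^k$ have
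difference $\lambda$ and product $\sigma^2$. That of $v^k$ is therefore at most
$\sigma^2/\lambda$. The contribution is at most
$\sigma^2\phi(\lambda)/\lambda\le\sigma^2/2$.

If $\lambda>\delta$, the eigenvalue was set to zero, and that of $v^k$ equals
$\sigma$. The contribution is
$\sigma\phi(\lambda)/\chi(\lambda)=\sigma\lambda^2\le\lambda^2/4$. Summing proves
\eqref{e-compl}.

\medskip\noindent\emph{Counting iterations and rescalings.}
By Lemma~\ref{l-step} and \eqref{e-prox},
\[
\|\hat z^{k+1}\|^2-\|z^k\|^2\le
2\alpha_k\sigma^2\nu+2[q^k,\ell^k]
-2\Delta_k\bigl(\beta_k-\sqrt2\|\ell^k\|\bigr)+\bigl(\beta_k+\|\ell^k\|\bigr)^2 .
\]
We may replace $\Delta_k$ by $\beta_k$. Indeed, either they are equal, or
$\Delta_k>\beta_k=\delta\ge\sqrt2\|\ell^k\|$. The last two terms then become
\[
-\beta_k^2+(2+2\sqrt2)\beta_k\|\ell^k\|+\|\ell^k\|^2
\le-\beta_k^2/2+13\|\ell^k\|^2 .
\]
Using \eqref{e-compl} and $\|\hat z^{k+1}\|^2=\|z^{k+1}\|^2+D_{k+1}$, we obtain
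\[
\|z^{k+1}\|^2+D_{k+1}\le
\|z^k\|^2+D_k/2+3\sigma^2\nu-\beta_k^2/2+13\|\ell^k\|^2 .
\]
Let $K$ be any number of iterations that the stage performs. Summing over $k<K$
and using \eqref{e-ellsum} gives
\begin{equation}\label{e-budget}
\frac14\sum_{k<K}\beta_k^2+\frac12\sum_{k\le K}D_k\le\frac{12\nu}{T^2}\,K .
\end{equation}
Suppose that $K'$ of these iterations have $\alpha_k<1$, and that $J$ eigenvalues
are removed. The stopping rule gives $K\le T+K'$. The left-hand side of
\eqref{e-budget} is at least $\delta^2K'/4+\delta^2J/2$. Our choice of $T$ ensures
$12\nu/T^2\le\delta^2/8$. Hence
\[
\frac{\delta^2}{8}K'+\frac{\delta^2}{2}J\le\frac{12\nu}{T}\le\frac{\delta^2}{8}T .
\]
Thus $K\le2T$, so the stage stops, and $J\le24\nu/(\delta^2T)=60000\,\nu/T$.

\medskip\noindent\emph{The gain.}
Let $W^k=\pi(\chi(z^k))-\ell^k$, a pair in the coordinates of $G^k$. Both components
of $\pi(\chi(z^k))$ have eigenvalues at least $1-\delta$, so $W^k\succeq0$ by
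\eqref{e-ell}. With $a$ as in iteration $k$, identity \eqref{e-chi} gives
\[
W^k+\tilde p^k
=\alpha_kq^k+\pi(\chi(\hat z^{k+1}))-\bigl(\Phi(\hat z^{k+1})-\Phi(z^k)\bigr)
=\alpha_kq^k+S_a^{-1}W^{k+1}.
\]
The last equality uses $S_a\pi(\chi(\hat z^{k+1}))=\pi(\chi(z^{k+1}))$, which holds
eigenvalue by eigenvalue.

In the original coordinates these identities telescope. There $W^0$ is $\pi(w)$ and
$q^k$ is $\sigma\pi(\xi^k)$. Dropping $W^K\succeq0$ and applying Lemma~\ref{l-avg}
with $\vartheta=1$, we get
\[
\pi(w)+p\succeq\sigma\sum_{k<K}\alpha_k\pi(\xi^k)
\succeq\sigma T\,\pi(w^+)=2\pi(w^+).
\]
The final counts follow from Sect.~\ref{s-term}.
\end{proof}

One may also refactor whenever the scaling changes. For
$500\sqrt\nu\le T\le500\nu$, this gives $O(TL)$ iterations and $O(\nu L/T)$
factorizations, with no updating at all.

\subsection{A Variation with Exact Projections}

Smoothing is not needed for the iteration bound alone. Put $\eta=1/(3\sqrt\nu)$ and
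$\gamma_k=(1-\eta/2)^{-k}$. Start with $w^0=e$, $G=I$, $u=v=0$, and $p^0=(e,e)$.
Iteration $k$ has three parts.
\begin{enumerate}
\item Average with the identity: $\bar u=(e+u)/2$ and $\bar v=(e+v)/2$.
\item Take one SCS step. Find $(\tilde u,\tilde v)\in\LL_G$ with sum
$\bar u+\bar v$, and set $z=\tilde u-\bar v$, $u=\Pi_\C(z)$, $v=u-z$, where $\Pi_\C$
is the Euclidean projection. In the coordinates of $G$, set
$p^{k+1}=p^k+\eta\gamma_{k+1}(\tilde u,\tilde v)$.
\item Rescale. With $a=(e+\eta u)(e+\eta v)^{-1}$, replace $G$ by $G\Gamma_a$ and
$(u,v)$ by $S_a(u,v)$.
\end{enumerate}

\begin{theorem}\label{t-exact}
If $\C$ is symmetric and {\rm(A)} holds, then $p^k$ is accepted whenever
$k\ge3\sqrt\nu\,\ln(9\Lambda/8)$.
\end{theorem}

\begin{proof}
Suppose an iteration starts with $u\perp v$ and $\|u-v\|\le\sqrt\nu$. Since
$2z=(\bar u-\bar v)+(\tilde u-\tilde v)$ and
$\|\tilde u-\tilde v\|=\|\bar u+\bar v\|$, we get $\|z\|\le\sqrt\nu$. Rescaling
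preserves orthogonality and replaces each eigenvalue $\lambda$ of $z$ by
$\lambda/(1+\eta|\lambda|)$. So the supposition holds at every iteration.

We next show by induction that at the start of iteration $k$, in the current
coordinates,
\[
p^k\succeq\gamma_k(e,e)-\tfrac12\eta\gamma_{k+1}(v,u).
\]
We have $(\tilde u,\tilde v)=\iota(z)+(\bar v,\bar u)$ and
$\gamma_k+\eta\gamma_{k+1}/2=\gamma_{k+1}$. The hypothesis therefore gives
\begin{equation}\label{e-exact}
p^{k+1}\succeq\gamma_{k+1}(e+\eta z,\ e-\eta z).
\end{equation}
Take an eigenvalue $\lambda\ge0$ of $z$ and put $t=\eta\lambda\le1/3$. Rescaling
sends $(1+t,1-t)$ to $(1,1-t^2)$. The new eigenvalues of $u$ and $v$ are
$\lambda/(1+t)$ and $0$. The hypothesis at $k+1$ follows from
$t^2\le t/(2(1+t))$ and $\gamma_{k+2}\ge\gamma_{k+1}$. Negative eigenvalues are
symmetric.

By \eqref{e-exact}, $p^k\succeq0$ and
$\tau\kappa\ge\frac89\gamma_k^2\ge\frac89\exp(\eta k)$. Now apply
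Lemma~\ref{l-stop}.
\end{proof}

\section{Efficient Subspace Projection}\label{s-cost}

We now count the arithmetic in Theorem~\ref{t-main}, with
$T=\lceil500\sqrt\nu\rceil$.

\subsection{Linear Programs}

Here $H$ is diagonal, so the sparsity pattern of \eqref{e-lin} never changes. Let
$t_{\rm fac}$ bound the cost of a factorization. Let $t_{\rm sol}\ge m+n$ bound the
cost of a solve with the factored matrix or its transpose.

\begin{corollary}
For every linear program, an accepted point is found in
\[
O\bigl((t_{\rm fac}+\sqrt m\,t_{\rm sol})L\bigr)
\]
operations. The storage is that of the data, one factorization, and $O(m+n)$ further
numbers.
\end{corollary}

\begin{proof}
Assumption (A) holds by linear programming duality, and $\nu\le m+1$. Within a
stage, $H=H_0+E\Sigma E^T$, where $\Sigma$ is diagonal and $E$ consists of
$O(\sqrt\nu)$ columns of the identity. Let $M$ be the map from $G^{-T}t$ to
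$G\tilde u$ defined by \eqref{e-lin} with $H=H_0$. By the Woodbury formula, a solve
with $H$ needs two solves with $H_0$ and one product with
$(I+E^TME\Sigma)^{-1}$. This inverse exists because $\tilde u$ is unique.

We store the inverse and $E^TME$, which have $O(\nu)$ entries. A new column of $E$
borders them, at the cost of one solve, one transposed solve, and $O(\nu)$
operations. Changing one entry of $\Sigma$ is a rank-one update, which costs
$O(\nu)$. So each iteration and each elementary rescaling costs $O(t_{\rm sol})$.
\end{proof}

The factorization is a black box here, so the corollary inherits any sparsity that
a direct solver can exploit. For dense linear programs it does not improve on
\cite{cls}.

\subsection{Semidefinite Programs}

Let $\K$ be the cone of positive semidefinite matrices of order $N$. Write
$Ax=\sum_{i=1}^nx_iA_i$, with the $A_i$ linearly independent. Let $\MM(i,j,k)$ be
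the cost of multiplying an $i\times j$ matrix by a $j\times k$ matrix, with
$\MM(N,N,N)=O(N^\omega)$. We charge $O(N^\omega)$ for a spectral decomposition.

\begin{corollary}
In this model, and under {\rm(A)}, an accepted point is found in
\[
O\Bigl(\bigl(\MM(n,N^2,n)+nN^\omega+n^\omega
+\sqrt N\,(nN^2+\MM(n,n,N)+N^\omega)\bigr)L\Bigr)
\]
operations. With ordinary matrix multiplication this is
$O((n^2N^2+nN^3+N^{3.5})L)$.
\end{corollary}

\begin{proof}
On the matrix block, $H^{-1}Y=XYX$, where $X$ is the matrix block of $Ge$.
Eliminate $y$ from \eqref{e-lin}. What remains is an invertible system of order
$n+1$ in $(x,\tau)$. Apart from fixed terms and one diagonal entry, its matrix has
entries $\Tr(A_iXA_jX)$, where $A_{n+1}=-b$. Forming and inverting it gives the
first three terms. Given the inverse, an iteration costs $O(nN^2+N^\omega)$.

An elementary rescaling either changes that diagonal entry or replaces $X$ by
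$X+tgg^T$, for a scalar $t$ and a vector $g$. In the second case the $(i,j)$ entry
changes by
\[
(A_ig)^T(2tX+t^2gg^T)(A_jg).
\]
This update has rank at most $N$. The Woodbury formula updates the inverse in
$O(nN^2+\MM(n,n,N)+N^\omega)$ operations. A stage has $O(\sqrt N)$ iterations and
rescalings.
\end{proof}

With ordinary multiplication and $n\ge\sqrt N$, the whole computation costs as much
as $O(L)$ dense interior-point iterations. Up to lower-order factors, the bound of
\cite{jklps} is $\sqrt N(nN^2+n^\omega+N^\omega)$, and that of \cite{hjstz} is
$\sqrt N(n^2+N^4)+n^\omega+N^{2\omega}$. Ours contains neither $\sqrt N\,n^\omega$ nor
a separate $N^{2\omega}$ term. For example, take $n=N^{7/4}$ and $\omega=2.372$.
Splitting the rectangular products into square ones gives $O(N^{4.41}L)$. The two
earlier exponents are about $4.65$ and $4.74$.

\section{Conclusions}

With a smoothed projection and an adaptive scaling, operator splitting on the
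self-dual embedding attains the interior-point iteration bound for symmetric cone
programs that have a solution or a certificate. It needs a bounded number of full
factorizations per digit, and $O(\sqrt\nu)$ elementary rescalings between them. The
reason is skew-symmetry: the squared norm of the splitting variable grows by at
most a constant per iteration on average, and each elementary rescaling removes a
constant from it.

The constants are not optimized. We have not studied rounding errors or practical
performance. For exponential and power cones we have proved only the $O(\nu L)$
iteration bound, and we do not know whether Theorem~\ref{t-main} extends to them.

\appendix
\section{Appendix: Two Inequalities}

\begin{proof}[Proof of Lemma~\ref{l-avg}]
Put $\bar s=\sum_k\lambda_k(\xi^k)^\sharp$. Since
$\vartheta^{-1/2}\pi(\vartheta^{1/2}\bar\xi)=(\bar\xi,\bar\xi^\sharp/\vartheta)$, we
must show that $\vartheta\bar s-\bar\xi^\sharp\in\C^*$. It suffices to treat one
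factor $\C_i$.

If the factor is symmetric, scale so that $\bar\xi=e$. The inequality $1/t\ge2-t$
gives $(\xi^k)^{-1}-2e+\xi^k\in\C_i$. Averaging gives $\bar s-e\in\C_i$.

In general, let $g\in\C_i$ and $g'\in\C_i^*$, and write $H_k$ for the barrier Hessian
at $\xi^k$. By \eqref{e-dikin},
\[
(g^TH_kg)^{1/2}\le g^T(\xi^k)^\sharp,\qquad
(g'^TH_k^{-1}g')^{1/2}\le g'^T\xi^k .
\]
Hence $0\le g^Tg'\le(g^T(\xi^k)^\sharp)(g'^T\xi^k)$. Take square roots, average over
$k$, and apply the Cauchy--Schwarz inequality. This gives
$g^Tg'\le(g^T\bar s)(g'^T\bar\xi)$. With $g'=\bar\xi^\sharp$ it reads
$g^T\bar\xi^\sharp\le\nu_i\,g^T\bar s$ for all $g\in\C_i$, as required.
\end{proof}

The second inequality is standard; we include its proof.

\begin{lemma}\label{l-lip}
Let $\psi$ be a scalar or vector valued function with Lipschitz constant $\rho$ on an
interval containing the eigenvalues of $z$ and $z'$. Then
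$\|\psi(z)-\psi(z')\|\le\rho\|z-z'\|$.
\end{lemma}

\begin{proof}
Write $z=\sum_i\lambda_ie_i$ and $z'=\sum_j\lambda'_je'_j$. The numbers $e_i^Te'_j$
are nonnegative, with row and column sums equal to one. Expanding the square gives
\[
\|\psi(z)-\psi(z')\|^2=\sum_{i,j}(e_i^Te'_j)\,\|\psi(\lambda_i)-\psi(\lambda'_j)\|^2 .
\]
Compare this with the same identity for $\psi(t)=t$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{scs} B. O'Donoghue, E. Chu, N. Parikh, S. Boyd. Conic optimization via
operator splitting and homogeneous self-dual embedding. J. Optim. Theory Appl. 169
(2016). arXiv:1312.3039.

\bibitem{ytm} Y. Ye, M. J. Todd, S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and
self-dual linear programming algorithm. Math. Oper. Res. 19 (1994).

\bibitem{xhy} X. Xu, P.-F. Hung, Y. Ye. A simplified homogeneous and self-dual linear
programming algorithm and its implementation. Ann. Oper. Res. 62 (1996).

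\bibitem{nn} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms
in Convex Programming}. SIAM, 1994.

\bibitem{nt} Y. Nesterov, M. J. Todd. Self-scaled barriers and interior-point methods
for convex programming. Math. Oper. Res. 22 (1997).

\bibitem{gb} P. Giselsson, S. Boyd. Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM. IEEE Trans. Automat. Control 62 (2017).

\bibitem{hyw} B. He, H. Yang, S. Wang. Alternating direction method with self-adaptive
penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. 106
(2000).

\bibitem{ahll} D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order
primal-dual methods for linear programming using restarts and sharpness.
arXiv:2105.12715.

\bibitem{kjy} S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating
direction method of multipliers for semidefinite programming under strict
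complementarity. arXiv:2503.20142.

\bibitem{dly} L. Ding, H. Lu, J. Yang. On the local linear convergence of operator
splitting methods for conic programming. arXiv:2608.16054.

\bibitem{abip} T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for
large-scale linear programming. Optim. Methods Softw. 36 (2021).

\bibitem{abipplus} Q. Deng et al. An enhanced ADMM-based interior point method for
linear and conic optimization. arXiv:2209.01793.

\bibitem{xf} Z. Xiong, R. M. Freund. The role of level-set geometry on the performance
of PDHG for conic linear optimization. arXiv:2406.01942.

\bibitem{xf2} Z. Xiong, R. M. Freund. Level-set geometry and the theoretical
performance of PDHG for conic linear optimization. arXiv:2609.19097.

\bibitem{dv} J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for
solving linear programs. Math. Program. 114 (2008).

\bibitem{chubanov} S. Chubanov. A polynomial projection algorithm for linear
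feasibility problems. Math. Program. 153 (2015).

\bibitem{ps} J. Pe\~na, N. Soheili. Solving conic systems via projection and rescaling.
Math. Program. 166 (2017).

\bibitem{lkmt} B. F. Louren\c{c}o, T. Kitahara, M. Muramatsu, T. Tsuchiya. An extension
of Chubanov's algorithm to symmetric cones. Math. Program. 173 (2019).

\bibitem{karmarkar} N. Karmarkar. A new polynomial-time algorithm for linear
programming. Combinatorica 4 (1984).

\bibitem{gonzaga} C. C. Gonzaga. An algorithm for solving linear programming problems
in $O(n^3L)$ operations. In \emph{Progress in Mathematical Programming}. Springer,
1989.

\bibitem{vaidya} P. M. Vaidya. An algorithm for linear programming which requires
$O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. Math. Program. 47 (1990).

\bibitem{ls} Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms
for linear programming. FOCS 2015.

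\bibitem{cls} M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current
matrix multiplication time. J. ACM 68 (2021).

\bibitem{jklps} H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song. A faster
interior point method for semidefinite programming. FOCS 2020.

\bibitem{hjstz} B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang. Solving SDP faster: a
robust IPM framework and efficient implementation. FOCS 2022.

\bibitem{ckmst} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, S.-H. Teng.
Electrical flows, Laplacian systems, and faster approximation of maximum flow in
undirected graphs. STOC 2011.

\bibitem{kos} I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer
matrix-vector products. FOCS 2025.

\bibitem{chares} R. Chares. \emph{Cones and Interior-Point Algorithms for Structured
Convex Optimization Involving Powers and Exponentials}. PhD thesis, Universit\'e
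catholique de Louvain, 2009.

\bibitem{lsz} Z.-Q. Luo, J. F. Sturm, S. Zhang. Conic convex programming and self-dual
embedding. Optim. Methods Softw. 14 (2000).

\bibitem{fk} J. Faraut, A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford
University Press, 1994.

\end{thebibliography}

\end{document}
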